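# The Two-Thirds Law for Constrained Sampling with Penalty Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of oracle calls needed to sample from $\pi(x)\propto e^{-f(x)}$ on a convex body $\mathcal C\subset\mathbb R^d$ lying between balls of radii $r$ and $R$. The constraint is seen only through values and subgradients of a penalty function. The penalized Langevin algorithms of Gürbüzbalaban, Hu and Zhu suggest that this cost could be sublinear in $d$ when $R/r$ is fixed, while the known bounds that are uniform in $d$ are quadratic.

We determine the exponent of the cost per sample. After a one-time polynomial preprocessing, each new uniform sample costs $\min\{d,(dR/r)^{2/3}\}$ queries, up to a factor $(dR/r)^{o(1)}$ and logarithms of the accuracy and of the number of samples. No algorithm that queries the gauge function of $\mathcal C$ can do better. For fixed $R/r$, the cost per sample is therefore $d^{2/3+o(1)}$.

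The upper bound needs no regularity of the boundary. It holds with or without projections, and it extends to convex Lipschitz $f$ and to non-convex smooth $f$. Its main ingredient is a new inequality: if $V$ is convex and $G$-Lipschitz and the density proportional to $e^{-V}$ has covariance $\Sigma$, then $\mathbb E|\Sigma^{1/2}\nabla V|\le (G\sqrt{\operatorname{tr}\Sigma})^{2/3+o(1)}$.

## 1. Introduction

Let $\mathcal C\subset\mathbb R^d$ be a convex body that contains a ball of radius $r$ and lies in a concentric ball of radius $R$. This paper concerns the cost of drawing samples from
$$\pi(x)\propto\exp(-f(x)),\qquad x\in\mathcal C. \tag{1}$$
Such targets appear in Bayesian inference with constrained parameters and in volume computation.

Without constraints, smoothness makes the dimension almost free: $d^{o(1)}$ first-order queries suffice for a well-conditioned potential (OpenAI, 2026). With a general convex constraint, the known bounds are much larger. Projected Langevin Monte Carlo (Bubeck et al., 2018) and proximal Langevin Monte Carlo (Brosse et al., 2017) need high powers of $d$.

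Geometric random walks separate a one-time cost, spent on rounding the body and finding a first point, from the cost of each later sample (Kannan et al., 1997). The latter is $\tilde{\mathcal O}(d^2)$ membership queries (Jia et al., 2021; Kook et al., 2024). The proximal sampler with a projection oracle also uses order $d^2$ queries (Dang and Liang, 2025).

Gürbüzbalaban, Hu and Zhu (2024) proposed to sample instead from the unconstrained density
$$\pi_\delta(x)\propto\exp\big(-f(x)-S(x)/\delta\big),\qquad x\in\mathbb R^d, \tag{2}$$
where the penalty $S$ vanishes on $\mathcal C$. Treating $r$, $R$ and the smoothness of $f$ as constants, they report iteration counts of order $d$ for overdamped dynamics. For underdamped dynamics and a smooth boundary, they report order $\sqrt d$. They also explain how to avoid projections when $\mathcal C$ is described by convex inequalities.

Their estimate of the penalization bias, however, is asymptotic as $\delta\to0$ in a fixed dimension. For the unit ball, $f=0$ and $S=\operatorname{dist}(\cdot,\mathcal C)^2$, one has $\pi_\delta(\mathcal C)\le(1+d\sqrt\delta/2)^{-1}$. Accuracy in total variation then forces $\delta=\mathcal O(d^{-2})$, so the reported rates are not uniform in $d$. The question behind their work remains:

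*For fixed $R/r$, can constrained sampling cost less than $d$ queries, and what is the right exponent?*

### 1.1 Our Approach and Contributions

We answer this question for the cost per sample. We keep the formulation (2), but use a Lipschitz penalty, precondition by the covariance, and simulate a kinetic process exactly.

- **A sublinear upper bound.** Let $f$ be convex and $L_f$-Lipschitz, and put $\Theta=(d+L_fR)R/r$. After polynomial preprocessing, each sample costs $\Theta^{o(1)}\min\{d,\Theta^{2/3}\}$ queries, up to logarithms (Theorem 2.11). For $L$-smooth non-convex $f$, the bound is multiplied by $e^{2LR^2}$ (Corollary 2.12). We know of no earlier $o(d)$ bound that holds for all convex bodies with bounded $R/r$.
- **A matching lower bound.** Producing $N$ samples from the gauge oracle takes $\tilde\Omega(N\min\{d,(dR/r)^{2/3}\})$ queries, already for $f=0$ (Theorem 2.13). The bound is linear in $N$, so preprocessing cannot remove it. In particular, $\sqrt d$ is out of reach for this oracle even when $R/r=2$.
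- **A geometric inequality.** The cost of our process is governed by $\mathbb E|\Sigma^{1/2}\nabla V|$, where $V$ is the penalized potential and $\Sigma$ is the covariance of (2). The trivial bound is $\mathcal O(\Theta)$. We prove $\Theta^{2/3+o(1)}$, which is sharp (Theorem 2.6). This also bounds the surface area of an isotropic convex body in terms of its Banach–Mazur distance to the ball (Corollary 2.7).

The exponent has a short explanation. Apart from the $k$ directions of largest variance, all principal directions have variance $\mathcal O(R^2/k)$, so together they contribute $\mathcal O(\Theta/\sqrt k)$. A $k$-dimensional problem would contribute $\mathcal O(k)$. The two terms balance at $k=\Theta^{2/3}$.

The difficulty is that the component of $\nabla V$ along the top $k$ directions is not the gradient of a $k$-dimensional potential. It fluctuates with all the other coordinates. Proposition 2.5, the core of the paper, controls these fluctuations.

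| Method | Oracle | Queries per sample |
|---|---|---|
| Ball walk, In-and-Out (Jia et al., 2021; Kook et al., 2024) | membership | $\tilde{\mathcal O}(d^2)$ |
| Proximal sampler (Dang and Liang, 2025) | projection | $\tilde{\mathcal O}(d^2)$ |
| Lipschitz sampler (Chen et al., 2026) applied to (2) | first-order and proximal | $\tilde{\mathcal O}(d^2)$ |
| Theorem 2.11 | gauge or projection | $d^{2/3+o(1)}$ |
| Theorem 2.13 (lower bound) | gauge | $\tilde\Omega(d^{2/3})$ |

*Table 1: Cost for $f=0$ and fixed $R/r$, after preprocessing or from a warm start.*

The results have three limits.

- The first sample is part of the preprocessing, and we do not prove a sublinear bound for it.
- Samples are nearly independent in the pairwise sense of Kannan et al. (1997), not jointly in total variation.
- The lower bound does not cover projection oracles.

### 1.2 Related Work

Our process is a bouncy particle sampler (Bouchard-Côté et al., 2018) with Hamiltonian flights (Vanetti et al., 2017), run on a softened epigraph of the potential. Epigraph liftings are used for sampling by Kook and Vempala (2025) and Dang and Liang (2026). In the stiff limit the process becomes a billiard, as in Gryazina and Polyak (2014).

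Ballistic $L^2$ rates for kinetic dynamics are due to Cao et al. (2023) and, with reflecting boundaries, to Eberle and Lörler (2024) and Du et al. (2026). Liu et al. (2026) implement reflected dynamics with membership queries, at a quadratic cost. Our mixing proof uses the test functions of this literature. The general rate of Lu and Wang (2022) for the bouncy particle sampler loses a factor $\sqrt d$. We avoid this loss by confining the bounces to a thin layer.

The geometric argument uses stochastic localization (Eldan, 2013; Lee and Vempala, 2017) and the Poincaré bound of Klartag (2023). Coupling the tilts of a log-concave measure by a common Brownian motion also appears in Klartag and Lehec (2025), for a different purpose.

For membership queries, Vempala (2026) proves a nearly quadratic lower bound for sampling general convex bodies. Our hard instance is built from random slabs, whose volume we estimate by the method of Gluskin (1989).

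Notation is collected in Appendix A, and the known results we use are stated in Appendix B. All proofs are in Appendix D.

## 2. Main Results

Throughout, $d\ge2$, $\mathbb B$ is the Euclidean unit ball, and $\|x\|_{\mathcal C}=\inf\{s>0:x\in s\mathcal C\}$ is the gauge of $\mathcal C$.

**Assumption 2.1.** $\mathcal C$ is closed and convex, and $r\mathbb B\subseteq\mathcal C\subseteq R\mathbb B$.

**Assumption 2.2.** $S$ is convex and $(1/r)$-Lipschitz, vanishes on $\mathcal C$, and satisfies $S(x)\ge\|x\|_{\mathcal C}-1$ for all $x$.

One admissible penalty is $S=\operatorname{dist}(\cdot,\mathcal C)/r$, which costs one projection to evaluate. Another is $S=\max(0,h)$, where $\mathcal C=\{h\le0\}$ and $h$ is convex and $(1/r)$-Lipschitz with $h(0)\le-1$. The choice $h=\|\cdot\|_{\mathcal C}-1$ is always available.

A *query* at $x$ returns the values and subgradients of $f$ and $S$, with subgradients chosen by a fixed measurable rule. Arithmetic is exact.

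**Definition 2.3.** Random points $x_1,\dots,x_N$ are *$\varepsilon$-accurate samples* from $\pi$ if each has a law within total variation $\varepsilon$ of $\pi$, and
$$|\mathbb P(x_i\in A,\ x_j\in A')-\pi(A)\pi(A')|\le\varepsilon$$
for all $i\ne j$ and all Borel sets $A,A'$.

### 2.1 An Exact Penalty

Conditioned on $\mathcal C$, the law $\pi_\delta$ equals $\pi$. It is therefore enough for $\mathcal C$ to have constant probability under $\pi_\delta$.

**Lemma 2.4.** *Suppose Assumptions 2.1 and 2.2 hold, and $f$ is convex and $L_f$-Lipschitz. Put $D=d+L_fR$ and $\delta=1/(2D)$. Then $V=f+S/\delta$ is convex and $(3D/r)$-Lipschitz, and*
$$\pi_\delta(\mathcal C)\ge\tfrac12,\qquad \mathbb E_{\pi_\delta}|x|^2\le3R^2 .$$

### 2.2 Bounding the Gradient in Isotropic Position

Let $\mu\propto e^{-V}$ be a probability measure with $V$ convex and $G$-Lipschitz, and let $\Sigma$ be its covariance. Integration by parts gives
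$$d=\mathbb E_\mu\langle\nabla V,x-\mathbb E_\mu x\rangle\le G\sqrt{\operatorname{tr}\Sigma}. \tag{3}$$
The next result says that, in isotropic position, a large gradient cannot concentrate on a subspace of small dimension.

**Proposition 2.5.** *Write $x=(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$, where $1\le k\le d$. Let $\mu\propto e^{-V}$ have identity covariance. Assume that $V$ is convex and $\Theta$-Lipschitz with $\Theta\ge d$, and that its derivatives of all positive orders are bounded. Then, for every $\nu>0$,*
$$\mathbb E_\mu|\nabla_yV|\le C_\nu\Theta^\nu\big(k+\sqrt d+\mathbb E_\mu|\nabla_zV|\big).$$

To prove it, we build a random map $c\mapsto X(c)$ from $\mathbb R^k$ to $\mathbb R^d$, whose value at a random $c$ has law $\mu$. The map has three properties:

1. $V$ is nearly affine along it, with an average error of about $k$.
2. Its $z$-component is Lipschitz.
3. With high probability, its $y$-component moves in *every* direction of $\mathbb R^k$.

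The third property is the delicate one. It follows from a lemma on powers of non-symmetric random matrices (Lemma C.2).

**Theorem 2.6.** *Let $\mu\propto e^{-V}$ have covariance $\Sigma$, with $V$ convex and $G$-Lipschitz. Let $\Theta\ge G\sqrt{\operatorname{tr}\Sigma}$. Then, for every $\nu>0$,*
$$\mathbb E_\mu|\Sigma^{1/2}\nabla V|\le C_\nu\Theta^\nu\min\{d,\Theta^{2/3}\}.$$

**Corollary 2.7.** *Let the uniform law on a convex body $K\subset\mathbb R^d$ have identity covariance. Suppose that $K$ lies between an ellipsoid and its concentric dilate by a factor $\rho$. Then $|\partial K|/|K|\le C_\nu(\rho d)^{2/3+\nu}$.*

**Remark 2.8.** The exponent in Theorem 2.6 is optimal. For $V=\|\cdot\|_\infty$ we have $G=1$ and $\Sigma=\frac{(d+1)(d+2)}3I$. Thus $G\sqrt{\operatorname{tr}\Sigma}\asymp d^{3/2}$, while $\mathbb E|\Sigma^{1/2}\nabla V|\asymp d$.

### 2.3 Penalized Bouncy Dynamics

Let $V,\mu,\Sigma,\Theta$ be as in Theorem 2.6, and suppose we know a matrix $\widehat\Sigma$ with $\Sigma\preceq\widehat\Sigma\preceq2\Sigma$. Put $\kappa=\sqrt{d+2}$ and fix $\beta\ge2$. For $q=(q',q_{d+1})\in\mathbb R^d\times\mathbb R$, define
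$$x(q)=\widehat\Sigma^{1/2}q',\qquad F(q)=V(x(q))-\kappa q_{d+1},\qquad U(q)=\kappa q_{d+1}+\beta F(q)_+ .$$
Let $\bar\mu(q,v)\propto e^{-U(q)-|v|^2/2}$ on $\mathbb R^{d+1}\times\mathbb R^{d+1}$.

Since $U=V(x)-F+\beta F_+$, the variables $x$ and $F$ are independent under $\bar\mu$. Moreover,
$$x\sim\mu,\qquad -F\sim E_1-\frac{E_2}{\beta-1},\qquad \bar\mu(F>0)=\frac1\beta, \tag{4}$$
where $E_1,E_2$ are independent standard exponential variables.

Write $g=\beta\mathbf 1_{\{F>0\}}\nabla F$ and $n=\nabla F/|\nabla F|$. The *penalized bouncy dynamics* (PBD) is defined by three rules.

1. Between events, $\dot q=v$ and $\dot v=-\kappa e_{d+1}$.
2. At rate $\langle v,g(q)\rangle_+$, the velocity is replaced by $v-2\langle v,n\rangle n$.
3. At rate $\gamma$, the velocity is redrawn from $\mathcal N(0,I)$.

For the analysis only, we add a fourth rule and call the result the *augmented* PBD.

4. At rate $\beta_0\mathbf 1_{\{F>0\}}$, the component $\langle v,n\rangle$ is redrawn from $\mathcal N(0,1)$.

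By (4), rule 4 is almost never triggered when $\beta\gg\beta_0$. With $C_K$ the constant in (B1), we take
$$\gamma=(2C_K\log(d+1))^{-1/2},\quad T=400/\gamma,\quad B=1+\sqrt{d+1}+\kappa/\gamma,\quad \beta_0=\gamma B^2.$$

**Proposition 2.9.** *Both processes leave $\bar\mu$ invariant. Suppose $\beta\ge\beta_0$, and let $P$ be the kernel of the augmented PBD run for an independent exponential time with mean $T$. Then $\|P\psi\|_{L^2(\bar\mu)}\le\frac12\|\psi\|_{L^2(\bar\mu)}$ for every $\psi$ with mean zero.*

The stiffness $\beta$ enters the cost only through a logarithm.

**Lemma 2.10.** *Started from $\bar\mu$, PBD can be simulated exactly up to time $s$ with an expected number of queries at most*
$$C(1+s)\big(\sqrt d+\mathbb E_\mu|\Sigma^{1/2}\nabla V|\big)\log^2(\beta\Theta).$$

Combining these facts with Theorem 2.6 gives the upper bound.

**Theorem 2.11.** *Suppose Assumptions 2.1 and 2.2 hold, and $f$ is convex and $L_f$-Lipschitz. Put $\Theta=(d+L_fR)R/r$. For all $\nu>0$, $N\ge1$ and $\varepsilon\in(0,\frac12]$, there is an algorithm that returns $N$ $\varepsilon$-accurate samples from $\pi$, with an expected number of queries at most*
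$$\operatorname{poly}\big(\Theta,\log(1/\varepsilon)\big)+C_\nu\,N\,\Theta^\nu\min\{d,\Theta^{2/3}\}\log^4(N/\varepsilon).$$

**Corollary 2.12.** *Let $f$ be $L$-smooth and possibly non-convex. Then Theorem 2.11 holds with $L_f=|\nabla f(0)|$ and with the second term multiplied by $e^{2LR^2}$.*

The proof also applies without a constraint. For a convex $G$-Lipschitz potential with second moment at most $R^2$, the cost per sample is $(GR)^{2/3+o(1)}$.

### 2.4 A Matching Lower Bound

The *gauge oracle* returns the value and a subgradient of $\|\cdot\|_{\mathcal C}$. One call answers a membership query, a separation query, or a query to $S=(\|\cdot\|_{\mathcal C}-1)_+$.

**Theorem 2.13.** *There are constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $\rho\ge2$, $N\le\exp(d^{1/10})$ and $\varepsilon\le(Nd)^{-8}$. Consider a randomized algorithm that uses the gauge oracle and returns $N$ $\varepsilon$-accurate uniform samples from every body satisfying Assumption 2.1 with $R/r=\rho$. On some such body, its expected number of queries is at least*
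$$c\,N\,\frac{\min\{d,(\rho d)^{2/3}\}}{\log^2(Nd)}.$$
*For $N=1$, this holds for every $\varepsilon\le\frac12$.*

**Remark 2.14.** Take $f=0$, $\rho\le\operatorname{poly}(d)$, $N$ a sufficiently large power of $d$, and $\varepsilon=(Nd)^{-8}$. Then Theorems 2.11 and 2.13 agree up to a factor $d^{o(1)}$. The cost per sample grows from $d^{2/3}$ at $R/r=2$ to $d$ at $R/r=\sqrt d$, and stays there.

## 3. Conclusion

For convex bodies with a fixed ratio of radii, the first-order cost per sample is $d^{2/3+o(1)}$. A penalty method with momentum attains this rate without projections and without smoothness of the boundary. Two questions are left open here: whether the first sample can be obtained at the same cost, and whether projections allow a smaller exponent.

## Appendix A. Notations

We write $|\cdot|$ for the Euclidean norm of a vector and for the measure of a set. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We put $a_\pm=\max(\pm a,0)$. The Poincaré constant of $\mu$ is $C_P(\mu)$. Unless defined otherwise, $c$ and $C$ are positive absolute constants, and $C_\nu$ depends only on $\nu$. Their values may change from line to line.

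## Appendix B. Known Results

**(B1)** (Klartag, 2023.) There is $C_K\ge1$ such that $C_P(\mu)\le C_K\log d\,\|\operatorname{Cov}(\mu)\|$ for every log-concave probability measure $\mu$ on $\mathbb R^d$, $d\ge2$.

**(B2)** (See Fradelizi et al., 2016.) If $\mu\propto e^{-V}$ is log-concave on $\mathbb R^d$, then $\operatorname{Var}_\mu V\le d$.

**(B3)** (Wielens, 1985.) If $U$ is locally Lipschitz, then $\Delta-\langle\nabla U,\nabla\rangle$ with domain $C_c^\infty$ is essentially self-adjoint in $L^2(e^{-U})$. In particular, if $e^{-U}$ is integrable, the range of this operator is dense among functions of mean zero.

**(B4)** (Lovász and Vempala, 2006; Adamczak et al., 2010.) Let $\mu\propto e^{-V}$ with $V$ convex and $G$-Lipschitz, and let $\mathbb E_\mu|x|^2\le R_0^2$. With $\operatorname{poly}(GR_0,\log(1/\varepsilon))$ evaluations of $V$, one can draw a point within total variation $\varepsilon$ of $\mu$. At the same cost, one can compute $\widehat\Sigma$ such that $\operatorname{Cov}(\mu)\preceq\widehat\Sigma\preceq2\operatorname{Cov}(\mu)$ with probability at least $1-\varepsilon$. Here $d\le GR_0$ by (3).

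**(B5)** (Šidák, 1967.) Under a centered Gaussian measure, a symmetric convex set and a symmetric slab are non-negatively correlated.

**(B6)** (Laurent and Massart, 2000.) $\mathbb P(\chi_k^2\le k-2\sqrt{ks})\le e^{-s}$ for $s>0$.

## Appendix C. Technical Lemmas

The first lemma is a standard estimate in stochastic localization.

**Lemma C.1.** *Let $\mu$ be log-concave on $\mathbb R^d$ with identity covariance. Let $\Theta\ge d$ and $\eta=c/\log^2\Theta$, with $c$ small enough. There is a random vector $\theta$ such that the probability measures*
$$\mu^\theta(x)\propto\mu(x)\,e^{\langle\theta,x\rangle-\eta|x|^2/2}$$
*satisfy $\mathbb E\mu^\theta=\mu$, and $\frac12I\preceq\operatorname{Cov}(\mu^\theta)\preceq2I$ with probability at least $1-1/\Theta$.*

In the second lemma, $\partial_l$ denotes the derivative on Wiener space along the $l$-th element of an orthonormal basis of the Cameron–Martin space. Matrix concentration inequalities require bounds on both $\sum_l\partial_lH\,\partial_lH^\top$ and $\sum_l\partial_lH^\top\partial_lH$. We will have only the first. It does not make $H$ small, but it does make a power of $H$ small.

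**Lemma C.2.** *Let $H$ be a Malliavin differentiable random $k\times k$ matrix. Suppose that, for some $K\ge1$ and $\epsilon\in(0,1]$,*
$$\|H\|\le K,\qquad \sum_l\partial_lH\,\partial_lH^\top\preceq\epsilon I\quad\text{almost surely},\qquad \|\mathbb EH\|^2\le\epsilon .$$
*Then $\mathbb E\|H\|_F^2\le2k$, and for every integer $a\ge1$,*
$$\mathbb E\|H^{2a}\|_F^2\le4aK^{2a}\sqrt\epsilon\;\mathbb E\|H^a\|_F^2 .$$

## Appendix D. Technical Proofs

### Proof of Lemma 2.4

Convexity is clear. The Lipschitz constant is at most $L_f+2D/r\le3D/r$.

Use polar coordinates $x=su$ with $u\in\partial\mathcal C$. We have $|f(su)-f(u)|\le L_fR|s-1|$. Since $e^{-(1-s)}\ge s$,
$$\int_0^1s^{d-1}e^{-V(su)}ds\ge e^{-f(u)}\int_0^1s^{D-1}ds=\frac{e^{-f(u)}}D.$$
For $s\ge1$ we have $S(su)\ge s-1$ and $s\le e^{s-1}$. Hence, for $j\in\{0,2\}$,
$$\int_1^\infty s^{d-1+j}e^{-V(su)}ds\le\frac{e^{-f(u)}}{D+1-j}.$$
The case $j=0$ gives $\pi_\delta(\mathcal C)\ge\frac12$. The case $j=2$ gives $\mathbb E\|x\|_{\mathcal C}^2\le3$, because $D\ge2$. Finally, $|x|\le R\|x\|_{\mathcal C}$. ∎

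### Proof of Proposition 2.5

Put $\omega=\Theta^{-\nu/2}$. Since $|\nabla V|\le\Theta$, we may assume that $\Theta$ is large in terms of $\nu$. In particular, $\omega\le\frac14$.

Apply Lemma C.1, with $\eta\le1$, and fix $\theta$ such that $\frac12I\preceq\operatorname{Cov}(\mu^\theta)\preceq2I$. We work under $\mu^\theta$ and average over $\theta$ at the end.

**Step 1: a Lipschitz coupling of tilts.** Let $(y,z)\sim\mu^\theta$, and let $c=y+\sqrt\omega\,\xi$ with $\xi$ an independent standard Gaussian vector. The law $\lambda$ of $c$ is log-concave, and its covariance $\Sigma_c$ satisfies $\frac12I\preceq\Sigma_c\preceq3I$. Since $\mu^\theta$ is $\eta$-strongly log-concave,
$$C_P(\lambda)\le\eta^{-1}+\omega\le2/\eta.$$

Put $Q=\operatorname{diag}\big((\eta+\omega^{-1})I_k,\ \eta I_{d-k}\big)$, $\ell_c=\theta+(c/\omega,0)$ and $|x|_Q=|Q^{1/2}x|$. The law of $x$ given $c$ has potential $V(x)+\frac12|x|_Q^2-\langle\ell_c,x\rangle$. It is the invariant law of
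$$dX_s=-Q^{-1}\big(\nabla V(X_s)+QX_s-\ell_c\big)ds+\sqrt2\,Q^{-1/2}dW_s .$$
We drive these equations, for all $c$, by one two-sided Brownian motion $W$. By convexity of $V$, the flow contracts $|\cdot|_Q$ at rate one. Each equation therefore has a unique stationary solution. Let $X(c)=(Y(c),Z(c))$ be its value at time $0$.

Let $D_s$ be the difference of the stationary solutions for $c$ and $c'$. Then
$$\tfrac12\tfrac d{ds}|D_s|_Q^2=-\langle\nabla V(X_s)-\nabla V(X_s'),D_s\rangle-|D_s|_Q^2+\langle\ell_c-\ell_{c'},D_s\rangle .$$
The last term is at most $\omega^{-1/2}|c-c'|\,|D_s|_Q$. Dropping the first term, which is non-positive, gives $|D_0|_Q\le\omega^{-1/2}|c-c'|$. Thus
$$|Y(c)-Y(c')|\le|c-c'|,\qquad |Z(c)-Z(c')|\le(\eta\omega)^{-1/2}|c-c'|. \tag{5}$$
Taking expectations instead, and using stationarity, gives
$$\mathbb E_W\big\langle\nabla V(X(c))-\nabla V(X(c')),\,X(c)-X(c')\big\rangle\le\frac{|c-c'|^2}{4\omega}. \tag{6}$$

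Now shift $W$ by a Cameron–Martin path $h$. By the same contraction, $X(c)$ moves by at most $\sqrt2\int_{-\infty}^0e^s|\dot h_s|\,ds\le\|\dot h\|_{L^2}$ in the norm $|\cdot|_Q$. Hence $Y(c)$ is Malliavin differentiable, and
$$\sum_l\big(\partial_l\langle u,Y(c)\rangle\big)^2\le\omega|u|^2\qquad\text{for all }u\in\mathbb R^k. \tag{7}$$

**Step 2: regression on the tilt.** From now on, $c,c'\sim\lambda$ are independent of each other and of $W$. Put $X=X(c)$ and $X'=X(c')$. Both have law $\mu^\theta$.

Let $\mathbb E'$ and $\operatorname{Var}'$ refer to $c'$ alone, and put $\zeta=\Sigma_c^{-1}(c'-\mathbb Ec')$. Since $\operatorname{Cov}(\zeta)\preceq2I$, every scalar function $\phi$ satisfies
$$|\mathbb E'[\phi(c')\zeta]|^2\le2\operatorname{Var}'\phi(c'). \tag{8}$$
Define the following matrices, which are functions of $W$:
$$J=\mathbb E'[Y(c')\zeta^\top],\qquad J_z=\mathbb E'[Z(c')\zeta^\top],\qquad H=I-J .$$
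By (5), (8) and the Poincaré inequality for $\lambda$,
$$\|H\|\le1+2\eta^{-1/2}\le K:=3\eta^{-1/2},\qquad \|J_z\|\le2\eta^{-1}\omega^{-1/2}.$$

The pair $(Y(c'),c')$ has the same law as $(y,\,y+\sqrt\omega\,\xi)$. Therefore $\mathbb EH=\omega\Sigma_c^{-1}$, and $\|\mathbb EH\|\le2\omega$. By (7) and (8),
$$\sum_l|\partial_lH^\top u|^2=\sum_l\big|\mathbb E'\big[\partial_l\langle u,Y(c')\rangle\,\zeta\big]\big|^2\le2\omega|u|^2 .$$
So Lemma C.2 applies with $\epsilon=4\omega$.

Let $j=\lceil12/\nu\rceil$ and $a=2^j$. Applying the lemma $j$ times, and using $\omega^{j/2}\le\Theta^{-3}$, gives
$$\mathbb P\big(\|H^a\|>\tfrac12\big)\le4\,\mathbb E\|H^a\|_F^2\le C_\nu K^{2a}k\,\Theta^{-3}\le C_\nu/\Theta . \tag{9}$$
The last step uses $k\le\Theta$ and $K\le C\log\Theta$.

When $\|H^a\|\le\frac12$, we have $J^{-1}=(I+H+\dots+H^{a-1})(I-H^a)^{-1}$. In that case
$$\|J^{-1}\|\le2aK^a. \tag{10}$$

**Step 3: $V$ is nearly affine along the coupling.** Let
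$$\Delta=V(X')-V(X)-\langle\nabla V(X),X'-X\rangle\ge0 .$$
The pair $(X,X')$ is exchangeable, so (6) gives $\mathbb E\Delta\le\mathbb E|c-c'|^2/(8\omega)\le k/\omega$. Also $\Delta\le2\Theta|X-X'|$, so $\mathbb E\Delta^2\le16\Theta^2d$.

Multiply the definition of $\Delta$ by $\zeta$ and apply $\mathbb E'$. Terms that do not depend on $c'$ vanish, and we obtain
$$J^\top\nabla_yV(X)=-J_z^\top\nabla_zV(X)+\mathbb E'[V(X')\zeta]-\mathbb E'[\Delta\zeta]. \tag{11}$$
By (8), the second term on the right has expected norm at most $(2\operatorname{Var}_{\mu^\theta}V)^{1/2}$.

For the third term, let $u$ be a unit vector. The variable $\langle u,\zeta\rangle$ is centered and log-concave, with variance at most $2$. Its tails are therefore exponential. For $\Lambda=C\log\Theta$, this gives
$$\mathbb E'\big[\langle u,\zeta\rangle^2\mathbf 1_{\{\langle u,\zeta\rangle>\Lambda\}}\big]\le\Theta^{-4}.$$
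Since $\Delta\ge0$, splitting at the level $\Lambda$ and taking the supremum over $u$ yields
$$|\mathbb E'[\Delta\zeta]|\le\Lambda\,\mathbb E'\Delta+\Theta^{-2}(\mathbb E'\Delta^2)^{1/2}.$$
The expectation of the right side is at most $\Lambda k/\omega+4$.

**Step 4: conclusion.** On the event $\|H^a\|\le\frac12$, use (10) and (11). On its complement, use (9) and $|\nabla V|\le\Theta$. This gives
$$\mathbb E_{\mu^\theta}|\nabla_yV|\le2aK^a\Big(\frac{2\,\mathbb E_{\mu^\theta}|\nabla_zV|}{\eta\sqrt\omega}+\sqrt{2\operatorname{Var}_{\mu^\theta}V}+\frac{\Lambda k}\omega+4\Big)+C_\nu .$$

Now average over $\theta$. The excluded values of $\theta$ contribute at most $1$. By (B2), $\mathbb E\operatorname{Var}_{\mu^\theta}V\le\operatorname{Var}_\mu V\le d$. Finally, $\omega^{-1}=\Theta^{\nu/2}$, while $K^a$, $\eta^{-1}$ and $\Lambda$ are bounded by powers of $\log\Theta$ that depend only on $\nu$. The claim follows. ∎

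### Proof of Theorem 2.6

Mollification preserves convexity and the Lipschitz constant. The mollified potentials converge uniformly, and their gradients converge almost everywhere. After doubling $\Theta$, we may therefore assume that $V$ is smooth with bounded derivatives.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and work in the corresponding eigenbasis. The potential $\widetilde V(x)=V(\Sigma^{1/2}x)$ is $\Theta$-Lipschitz and defines a measure with identity covariance. By (3), $\Theta\ge d$.

Let $y$ consist of the first $k=\min\{d,\lceil\Theta^{2/3}\rceil\}$ coordinates. Then $\sqrt d\le k$. If $k<d$, we also have
$$|\nabla_z\widetilde V|\le G\sqrt{\lambda_{k+1}}\le\Theta/\sqrt k\le k .$$
Proposition 2.5 now gives $\mathbb E|\nabla\widetilde V|\le C_\nu\Theta^\nu k$. ∎

### Proof of Corollary 2.7

Place the origin at the center of the ellipsoid, and let $V=\|\cdot\|_K$. A sample from $e^{-V}$ is a uniform point of $K$ multiplied by an independent $\mathrm{Gamma}(d+1)$ variable. Its covariance $\Sigma$ therefore satisfies $\Sigma\succeq d^2I$. The cone-volume formula gives $\mathbb E|\nabla V|=|\partial K|/(d|K|)$. Hence
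$$|\partial K|/|K|\le\mathbb E|\Sigma^{1/2}\nabla V|.$$
The right side is invariant under linear changes of coordinates. In coordinates where the ellipsoid is $\mathbb B$, we have $G\le1$ and $\operatorname{tr}\Sigma\le(d+2)^2\rho^2$. Apply Theorem 2.6. ∎

### Proof of Proposition 2.9

In this proof, norms, inner products and expectations of functions refer to $\bar\mu$. The jump rates are at most $C'(1+|v|)$ for a finite $C'$, and bounces preserve $|v|$. So the processes do not explode.

**The resolvent equation.** Let $\mathcal T$ be the derivative along the flow of rule 1, and let $\mathcal Rv=v-2\langle v,n\rangle n$. For a function $u$, let $\bar u$ be its Gaussian average over $v$, and let $\tilde u$ be its Gaussian average over $a=\langle v,n\rangle$ alone. The generator of the augmented process is
$$\mathcal Lu=\mathcal Tu+\langle v,g\rangle_+(u\circ\mathcal R-u)+\gamma(\bar u-u)+\beta_0\mathbf 1_{\{F>0\}}(\tilde u-u).$$

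Let $\psi$ be bounded and put $u=P\psi$. Conditioning on the first event shows that $u$ is bounded, is locally Lipschitz along the flow, and solves $u-T\mathcal Lu=\psi$.

The flow preserves Lebesgue measure and the energy $\kappa q_{d+1}+|v|^2/2$. Therefore
$$\mathbb E[\mathcal T\phi]=\mathbb E[\phi\,\langle v,g\rangle] \tag{12}$$
whenever $\phi$ is locally Lipschitz along the flow and $\phi,\mathcal T\phi$ are bounded by a polynomial in $|v|$.

The reflection $\mathcal R$ preserves the Gaussian law and reverses the sign of $\langle v,g\rangle$. So (12) with $\phi=u$ gives $\mathbb E\mathcal Lu=0$, that is, $\mathbb Eu=\mathbb E\psi$. This holds for all $T>0$ and $\beta_0\ge0$, which proves invariance.

Now let $\mathbb E\psi=0$ and $\|\psi\|=1$. Use (12) with $\phi=u^2$, together with $u\,(u\circ\mathcal R-u)\le\frac12(u^2\circ\mathcal R-u^2)$. This gives $\langle u,\mathcal Lu\rangle\le-\mathcal D$, where
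$$\mathcal D=\gamma\|u-\bar u\|^2+\beta_0\|\mathbf 1_{\{F>0\}}(u-\tilde u)\|^2 .$$
Hence $\|u\|^2+T\mathcal D\le\langle u,\psi\rangle$, and so
$$\|u\|\le1,\qquad \mathcal D\le1/T,\qquad \|\mathcal Lu\|\le2/T. \tag{13}$$
It remains to bound $\|\bar u\|$.

**Test functions.** By (4) and (B2), $\operatorname{Var}(\kappa q_{d+1})\le d+2$. Also $\operatorname{Cov}(q')\preceq I$. Thus $\operatorname{Cov}(q)\preceq2I$, and by (B1) the law of $q$ has Poincaré constant at most $\gamma^{-2}$.

Let $w=\nabla\varphi$ with $\varphi\in C_c^\infty(\mathbb R^{d+1})$. Put $\chi=\langle\nabla U,w\rangle-\operatorname{div}w$, and normalize so that $\|\chi\|=1$. Then
$$\|w\|\le1/\gamma,\qquad \mathbb E\|\nabla w\|_F^2\le1,\qquad \|\langle g,w\rangle\|\le B. \tag{14}$$
The first bound follows from $\|w\|^2=\langle\varphi,\chi\rangle$ and the Poincaré inequality. The second is Bochner's inequality for convex $U$, which extends to Lipschitz $U$ by mollification. The third follows from $\langle g,w\rangle=\chi+\operatorname{div}w-\kappa w_{d+1}$.

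Apply (12) to $u\langle v,w\rangle$, and substitute $v\mapsto\mathcal Rv$ in the bounce term. This gives
$$\big\langle\mathcal Lu,\langle v,w\rangle\big\rangle=\langle u,\ \chi+A_1+A_2\rangle,$$
where
$$A_1=\operatorname{div}w-v^\top\nabla w\,v-\gamma\langle v,w\rangle,\qquad A_2=(2a_-^2-1)\langle g,w\rangle-\beta_0\mathbf 1_{\{F>0\}}\,a\,\langle n,w\rangle .$$

The function $A_1$ has mean zero in $v$, and $\|A_1\|\le\sqrt2+1$ by (14).

The function $A_2$ is supported on $\{F>0\}$ and has mean zero in $a$. On that set, $|g|\ge\beta\ge\beta_0$. Since $\operatorname{Var}(2a_-^2)=5$, it follows that $\|A_2\|\le(\sqrt5+1)B$.

Using (13) and $\beta_0=\gamma B^2$, we get
$$\langle\bar u,\chi\rangle\le\frac2{\gamma T}+(\sqrt2+1)\sqrt{\mathcal D/\gamma}+(\sqrt5+1)B\sqrt{\mathcal D/\beta_0}\le\frac2{\gamma T}+\frac6{\sqrt{\gamma T}} .$$
By (B3), the supremum of the left side over $\varphi$ equals $\|\bar u\|$. Adding $\|u-\bar u\|\le(\gamma T)^{-1/2}$ and using $\gamma T=400$ gives $\|u\|\le\frac12$. Bounded functions are dense in $L^2$, so the claim follows. ∎

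### Proof of Lemma 2.10

Cut time at integers and at refreshments, so that each flight lasts at most $s_0\le1$. Consider a flight that starts with velocity $v$.

Along the flight, $x(q_s)$ is affine in $s$ and $-\kappa q_{d+1,s}$ is convex. So $s\mapsto F(q_s)$ is convex, and the bounce rate $\lambda(s)$ is non-decreasing. One query evaluates $\lambda(s)$. Moreover,
$$\lambda\le\bar\lambda:=2+\beta(\sqrt2\,\Theta+\kappa)(|v|+\kappa).$$

Place a grid of mesh at most $1/\bar\lambda$, with $\mathcal O(\bar\lambda)$ points, on $[0,s_0]$. For each power of two in $[1,\bar\lambda]$, find by binary search the first grid point at which $\lambda$ exceeds it. This takes $\mathcal O(\log^2\bar\lambda)$ queries.

On each cell, let $\hat\lambda$ be the smallest power of two that is at least $1$ and at least the value of $\lambda$ at the right endpoint. Then $\lambda\le\hat\lambda$, and by monotonicity
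$$\int_0^s\hat\lambda\le3+2\int_0^s\lambda\qquad\text{for all }s\le s_0.$$
Thinning a Poisson process of rate $\hat\lambda$ produces the next bounce exactly. The integral of $\lambda$ up to the end of the flight has mean at most $1$, so the thinning uses at most $5$ proposals on average.

By stationarity and (4), the expected number of bounces per unit time is at most
$$\mathbb E|g|=\mathbb E|\nabla F|\le\kappa+\sqrt2\,\mathbb E_\mu|\Sigma^{1/2}\nabla V| .$$
Given $q$, the velocity is Gaussian, so $\mathbb E[\langle v,g\rangle_+\log^2\bar\lambda]\le C\,\mathbb E|g|\log^2(\beta\Theta)$. The other flights start at rate $\mathcal O(1)$ with Gaussian velocities. Summing the costs proves the lemma. ∎

### Proof of Theorem 2.11 and Corollary 2.12

In the convex case, let $V=f+S/\delta$, $\alpha=\mathbf 1_{\mathcal C}$ and $p=\frac12$. In the smooth case, let $f_0(x)=f(0)+\langle\nabla f(0),x\rangle$, and put
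$$V=f_0+S/\delta,\qquad \alpha=\mathbf 1_{\mathcal C}\,e^{f_0-f-LR^2/2},\qquad p=\tfrac12e^{-LR^2}.$$
In both cases $\delta$ is as in Lemma 2.4. Let $\mu\propto e^{-V}$. Then $0\le\alpha\le1$, $\mathbb E_\mu\alpha\ge p$ and $\pi\propto\alpha\mu$. Also $G(\mathbb E_\mu|x|^2)^{1/2}\le6\Theta$.

**The algorithm.** Set
$$b=\lceil p^{-1}\log(32/\varepsilon)\rceil,\qquad \ell=\lceil\log_2(32b^3/\varepsilon)\rceil,\qquad \beta=4\beta_0Nb\ell T/\varepsilon .$$

1. Use (B4), with accuracy $\varepsilon/8$, to obtain $\widehat\Sigma$ and an independent starting point $x$. Complete $x$ to a state $(q,v)$ using (4) and a Gaussian velocity.
2. Run PBD. Record $x(q)$ after every $\ell$ independent exponential times of mean $T$, until there are $Nb$ records.
3. Split the records into $N$ consecutive blocks. Accept each record $x$ with probability $\alpha(x)$. From each block, output the first accepted record, or $0$ if there is none.

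**Accuracy in the ideal case.** Suppose first that $\widehat\Sigma$ is valid, that the initial law is exactly $\bar\mu$, and that rule 4 is in force.

Take $s$ functions with values in $[0,1]$, evaluated at distinct records. By Proposition 2.9 and the Markov property, the expectation of their product is within $s2^{-\ell}$ of the product of their expectations.

The probability that two given blocks both accept, with outputs in $A$ and $A'$, is a sum of $b^2$ such expectations, each with $s\le2b$. For independent records, this sum would be $\pi(A)\pi(A')\big(1-(1-\mathbb E_\mu\alpha)^b\big)^2$. A block accepts nothing with probability at most $e^{-pb}+b2^{-\ell}$. The errors in Definition 2.3 are therefore at most
$$4b^32^{-\ell}+4e^{-pb}\le\varepsilon/4 .$$

The expected number of events from rule 4 is $Nb\ell T\beta_0/\beta=\varepsilon/4$. Removing that rule thus changes the law of the output by at most $\varepsilon/4$ in total variation.

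**Cost.** By Lemma 2.10 and Theorem 2.6, the stationary run uses an expected number of queries at most
$$\bar Q=C_\nu\,Nb\ell T\,\Theta^{\nu/2}\min\{d,\Theta^{2/3}\}\log^2(\beta\Theta).$$
Abort the run, returning zeros, if it reaches $4\bar Q/\varepsilon$ queries. By Markov's inequality, this adds at most $\varepsilon/4$ to the error.

The actual initialization can be coupled with the ideal one outside an event of probability $\varepsilon/4$. That event adds at most $\varepsilon/4$ to the error and at most $\bar Q$ to the expected cost. The total error is at most $\varepsilon$, and substituting $b,\ell,T,\beta$ into $2\bar Q$ gives the stated bounds. ∎

### Proof of Theorem 2.13

**The instance.** Write $\Psi(s)=\mathbb P(|\xi|>s)$ for a standard normal variable $\xi$. Put
$$k=\big\lfloor\min\{d/2,(\rho d/4)^{2/3}\}\big\rfloor,\qquad t^2=12\log(Nd),\qquad R_1=\frac{\sqrt k}t,\qquad m=\frac k{t^4\Psi(t)} .$$
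For large $d$, both $t$ and $k/t^4$ are large. Since $\Psi(t)\ge e^{-t^2/2}/(2t)$, we have $m\le d(Nd)^6$.

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^k$, and let $\mathcal A$ be a Poisson process with intensity $m\sigma$. Define the norm
$$\phi(y)=\max\Big\{\frac{|y|}{R_1},\ \max_{a\in\mathcal A}|\langle a,y\rangle|\Big\}\le|y|,$$
and the body
$$\mathcal C=\{(y,z)\in\mathbb R^k\times\mathbb R^{d-k}:\ \phi(y)+|z|\le1,\ |y|\le\rho/2\}.$$
Assumption 2.1 holds with $r=1/\sqrt2$ and $R=\rho/\sqrt2$. The gauge is $\max\{\phi(y)+|z|,\ 2|y|/\rho\}$. A query can therefore be answered once the points of $\mathcal A$ that maximize $|\langle a,y\rangle|$ are known.

**Step 1: a uniform sample points at a large empty cap.** Fix $\mathcal A$ with at most $2m$ points. By Markov's inequality, this event has probability at least $\frac12$.

Let $R_*$ be the radius of the Euclidean ball with the same volume as $\mathcal P=\{\phi\le1\}$. By (B5), the measure of $\mathcal P$ under $\mathcal N(0,t^{-2}I_k)$ is at least
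$$\tfrac12\big(1-\Psi(t)\big)^{2m}>e^{-4k/t^4}.$$
Among sets of a given volume, the centered ball has the largest Gaussian measure. So (B6) gives $R_*^2\ge R_1^2(1-4/t^2)$, and hence $R_*\ge R_1e^{-3/t^2}$.

Consider the uniform law on the larger body $\{\phi(y)+|z|\le1\}$. Under it, $\phi(y)$ has the law $\mathrm{Beta}(k,d-k+1)$, so $\mathbb E|y|\le k^{3/2}/d\le\rho/4$. Thus $\mathcal C$ contains at least half of that body. Under the same law, $\hat y=y/|y|$ has density $(R_*\phi)^{-k}$ with respect to $\sigma$.

It follows that under $\pi$, the uniform law on $\mathcal C$, the density of $\hat y$ is at most
$$2(R_*\phi)^{-k}\le2e^{3k/t^2}. \tag{15}$$
Put $\tau=e^{4/t^2}/R_1$, and call $y\neq0$ *deep* if $\phi(\hat y)\le\tau$. By the first bound in (15), a sample from $\pi$ fails to be deep with probability at most $2e^{-k/t^2}$.

If $y$ is deep, then the double cap $\Gamma(y)=\{a:|\langle a,\hat y\rangle|>\tau\}$ contains no point of $\mathcal A$. Set $\Gamma(0)=\emptyset$. To estimate the mass of this cap, represent $a$ as a normalized Gaussian vector and use $\mathbb P(\chi^2_{k-1}\le k)\ge\frac12$. This gives
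$$\lambda:=m\,\sigma(\Gamma(y))\ge\frac m2\,\Psi\Big(\frac{\tau\sqrt k}{\sqrt{1-\tau^2}}\Big)\ge\frac m2\,\Psi\Big(t+\frac5t\Big)\ge\frac{ck}{t^4}. \tag{16}$$

**Step 2: the caps of different samples are almost disjoint.** We use the bound $\sigma(|\langle a,e\rangle|\ge s)\le2e^{-ks^2/2}$, valid for unit vectors $e$.

Let $y,y'$ come from independent samples of $\pi$. By (15),
$$\mathbb P\big(|\langle\hat y,\hat y'\rangle|>\tfrac12\big)\le4e^{3k/t^2-k/8}.$$
Outside this event, $|\hat y\pm\hat y'|\le\sqrt3$. Every $a\in\Gamma(y)\cap\Gamma(y')$ satisfies $|\langle a,\hat y\pm\hat y'\rangle|>2\tau$ for one of the two signs. The intersection then has measure at most $4e^{-2k\tau^2/3}\le4e^{-2t^2/3}$. Consequently,
$$\int\pi\big(a\in\Gamma(y)\big)^2\,d\sigma(a)=\mathbb E\,\sigma\big(\Gamma(y)\cap\Gamma(y')\big)\le5(Nd)^{-8}.$$

Let $y_1,\dots,y_N$ be the $y$-components of the outputs of the algorithm. Apply Definition 2.3 for each fixed $a$, and integrate over $a$. We obtain
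$$\sum_{i<j}\mathbb E\big[m\,\sigma(\Gamma(y_i)\cap\Gamma(y_j))\big]\le\frac{N^2}2\cdot d(Nd)^6\cdot6(Nd)^{-8}\le1 .$$
For $N=1$ the sum is empty, so only $\varepsilon\le\frac12$ is needed. By inclusion–exclusion,
$$\mathbb E\Big[m\,\sigma\Big(\bigcup_{i:\ y_i\text{ deep}}\Gamma(y_i)\Big)\Big]\ge N\lambda\big(1-\varepsilon-2e^{-k/t^2}\big)-1\ge\frac{N\lambda}3 . \tag{17}$$

**Step 3: each query explores at most unit mass on average.** Now let $\mathcal A$ be random. To answer a query with $y\ne0$, expose the sets $\{a:|\langle a,\hat y\rangle|\ge s\}$ as $s$ decreases from $1$. Stop at the first point of $\mathcal A$, or at $s=0$.

By the strong Markov property of Poisson processes, given the past, $\mathcal A$ is still a Poisson process on the unexposed region. The newly exposed $m\sigma$-mass is therefore dominated by a standard exponential variable.

Suppose the algorithm makes $\mathcal Q$ queries, and treat its $N$ outputs as further queries. The total exposed mass then has expectation at most $\mathbb E\mathcal Q+N$. On the other hand, the exposed region contains $\Gamma(y_i)$ for every deep output. By (17) and $\mathbb P(\#\mathcal A\le2m)\ge\frac12$,
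$$\mathbb E\mathcal Q+N\ge N\lambda/6 .$$
By (16), $\lambda$ is large and $\mathbb E\mathcal Q\ge cNk/t^4$. For some realization of $\mathcal A$, the expected number of queries is at least this large. ∎

### Proof of Lemma C.1

Let $X\sim\mu$, let $W$ be an independent Brownian motion, and put $\theta_s=sX+W_s$. The law of $X$ given $\theta_s$ is $\mu_s\propto\mu\,e^{\langle\theta_s,x\rangle-s|x|^2/2}$. We take $\theta=\theta_\eta$, so that $\mathbb E\mu^\theta=\mu$.

The covariance $A_s$ of $\mu_s$ satisfies the stochastic localization equation
$$dA_s=\sum_iT_i\,d\widetilde W_{i,s}-A_s^2\,ds,\qquad T_i=\mathbb E_{\mu_s}[\tilde x_i\,\tilde x\tilde x^\top],\qquad \tilde x=x-\mathbb E_{\mu_s}x,$$
where $\widetilde W$ is a Brownian motion (Eldan, 2013; Lee and Vempala, 2017). Stop the process when the spectrum of $A_s$ leaves $[\frac12,2]$.

Before that time, for a unit vector $u$, the Cauchy–Schwarz inequality, the Poincaré inequality and (B1) give
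$$\sum_i|T_iu|^2=\big\|\mathbb E_{\mu_s}[\langle u,\tilde x\rangle\tilde x\tilde x^\top]\big\|_F^2\le\|A_s\|\sup_{\|M\|_F=1}\operatorname{Var}_{\mu_s}(\tilde x^\top M\tilde x)\le4C_P(\mu_s)\|A_s\|^2\le C\log d .$$
By the exponential inequality for continuous symmetric matrix martingales, the martingale part reaches norm $\frac14$ before time $\eta$ with probability at most $2d\exp(-1/(C\eta\log d))$. This is at most $1/\Theta$ when $c$ is small. The drift has norm at most $4\eta<\frac14$, which completes the proof. ∎

### Proof of Lemma C.2

For a fixed unit vector $u$, the Gaussian Poincaré inequality gives
$$\mathbb E|H^\top u|^2\le|\mathbb EH^\top u|^2+\mathbb E\sum_l|\partial_lH^\top u|^2\le2\epsilon .$$
Thus $\mathbb E[HH^\top]\preceq2\epsilon I$, which proves the first claim.

Put $A=H^a$, $M=A^\top A$, $M'=AA^\top$ and $s=\mathbb E\|A\|_F^2$. Then $\|H^{2a}\|_F^2=\operatorname{tr}(MM')$. We show that $M'$ has a small mean and that $M$ has a small variance.

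First, $M'\preceq K^{2a-2}HH^\top$. Hence
$$\|\mathbb EM'\|\le2K^{2a-2}\epsilon,\qquad \mathbb E\|M'\|_F^2\le K^{2a}s .$$

Next, $\partial_lA=\sum_{j=0}^{a-1}H^j(\partial_lH)H^{a-1-j}$. For any $u$, apply the hypothesis to the vectors $(H^j)^\top u$ and use the triangle inequality:
$$\Big(\sum_l|u^\top\partial_lA|^2\Big)^{1/2}\le aK^{a-1}\sqrt\epsilon\,|u| .$$
Almost surely this holds for all $u$ at once, so we may apply it to the columns of $A$. Since $\partial_lM=A^\top\partial_lA+(A^\top\partial_lA)^\top$, the Poincaré inequality gives
$$\mathbb E\|M-\mathbb EM\|_F^2\le4\,\mathbb E\sum_l\|A^\top\partial_lA\|_F^2\le4a^2K^{2a-2}\epsilon\,s .$$

Finally, $\mathbb EM$ is positive semidefinite with trace $s$. By the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{tr}(MM')=\operatorname{tr}(\mathbb EM\,\mathbb EM')+\mathbb E\operatorname{tr}\big((M-\mathbb EM)M'\big)\le2K^{2a-2}\epsilon\,s+2aK^{2a-1}\sqrt\epsilon\,s\le4aK^{2a}\sqrt\epsilon\,s .$$
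∎
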